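# AN EXACT FORMULA FOR THE MORDUKHOVICH SUBDIFFERENTIAL OF THE VALUE FUNCTION IN NONLINEAR OPTIMAL CONTROL WITH CONTROLLABLE PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value function of a free-endpoint optimal control problem with nonlinear dynamics, a nonconvex cost, closed control constraints and a parameter in $L^p$. The data are smooth in the state and the parameter and satisfy growth conditions. Nearly optimal controls are assumed to be available in a bounded subset of $L^p$, but optimal controls need not exist. Under a controllability condition on the parameter, and inner semicontinuity of the trajectories alone, we prove that the Mordukhovich subdifferential equals the whole set generated by the adjoint arcs of the optimal relaxed controls with the reference trajectory. This set can be infinite-dimensional and nonconvex. Inner semicontinuity can be dropped if the parameter also contains the coefficients of a quadratic state cost. For linear systems the controllability condition cannot be weakened.

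## 1. INTRODUCTION

Let $1<p<\infty$ and $1/p+1/q=1$. We consider the problem of minimizing

$$g(x(1))+\int_0^1L(t,x(t),u(t),\theta(t))\,dt\tag{1}$$

over trajectories $x\in W^{1,p}([0,1],\mathbb R^n)$ and controls $u$ such that

$$\dot x(t)=f(t,x(t),u(t),\theta(t))\ \text{ a.e.},\qquad x(0)=\alpha,\tag{2}$$

$$u\in\mathcal U:=\{u\in L^p([0,1],\mathbb R^m):u(t)\in\Omega(t)\text{ a.e.}\}.\tag{3}$$

The parameter $w=(\alpha,\theta)$ ranges over $W=\mathbb R^n\times L^p([0,1],\mathbb R^k)$, whose dual is $W^*=\mathbb R^n\times L^q([0,1],\mathbb R^k)$. The last argument of $f$ and $L$ is denoted by $v$. We write $V(w)$ for the infimum in (1)–(3), and we fix $\bar w=(\bar\alpha,\bar\theta)$ with $V(\bar w)$ finite.

Subgradients of $V$ have been studied in detail for linear dynamics

$$f(t,x,u,v)=A(t)x+B(t)u+T(t)v\tag{4}$$

with bounded measurable coefficients. Toan and Kien [19] and Chieu, Kien and Toan [4] treated Fréchet subgradients, following the approach of Mordukhovich, Nam and Yen [13] to marginal functions. Toan [18, Theorem 1.1] treated the Mordukhovich subdifferential $\partial V(\bar w)$, with $\Omega\equiv\mathbb R^m$ and $T(t)$ uniformly surjective. If the solution map is $V$-inner semicontinuous in $W^{1,p}\times L^p$, that theorem shows that $\partial V(\bar w)$ contains at most one vector, given by the adjoint equation. The vector is a subgradient if the solution map also has an upper Lipschitzian selection.

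For smooth convex problems, Thuy and Toan [17] and An, Yao and Yen [1] obtained exact formulas, again with at most one subgradient. Qui and Wachsmuth [15] considered semilinear elliptic equations, using Lipschitzian or Hölderian selections of solutions for their lower estimates. For nonlinear dynamics with function-valued perturbations, estimates by multipliers go back to Clarke [6] and Ye and Zhu [20]. Relaxed controls are used for sensitivity analysis in [2], and recent upper estimates for programs in Asplund spaces are given in [10]. When only the initial time and state vary, and the Lagrangian is smooth and strictly convex in the velocity, minimizers are known to correspond to limits of gradients [3, Chapter 6].

In a nonconvex problem, nearly optimal controls may oscillate while their trajectories converge. One trajectory can then carry infinitely many adjoint arcs, and an upper estimate does not say which of them give subgradients. We show that all of them do, provided the trajectories are stable and the parameter can steer the linearized system on every time interval. To our knowledge this is new even for (4). Related effects are known for integral functionals [7], for pointwise defined sets [11] and for a nonsmooth elliptic equation [5]. In [7] and [11] oscillation convexifies the limiting object, whereas our set need not be convex.

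We recall the required notions from [12]. Let $h$ be an extended-real-valued function on a reflexive space, finite at $w$. For $\varepsilon\ge0$ put

$$\widehat\partial_\varepsilon h(w)=\Big\{w^*:\ \liminf_{w'\to w}\frac{h(w')-h(w)-\langle w^*,w'-w\rangle}{\|w'-w\|}\ge-\varepsilon\Big\}.$$

The *Mordukhovich subdifferential* $\partial h(\bar w)$ consists of the weak limits of sequences $w_j^*\in\widehat\partial_{\varepsilon_j}h(w_j)$ with $0<\varepsilon_j\to0$, $w_j\to\bar w$ and $h(w_j)\to h(\bar w)$.

A *relaxed control* is a measurable family $\nu=(\nu_t)$ of probability measures on $\mathbb R^m$ with $\nu_t(\Omega(t))=1$ a.e. Let $\mathcal R_M$ be the set of those with

$$\int_0^1\!\!\int|u|^p\,\nu_t(du)\,dt\le M,$$

and let $\mathcal R=\bigcup_M\mathcal R_M$. We identify $u\in\mathcal U$ with $(\delta_{u(t)})$ and put $\mathcal U_M=\mathcal U\cap\mathcal R_M$. For a function $F(t,x,u,v)$ we write

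$$F^\nu(t,x,v)=\int F(t,x,u,v)\,\nu_t(du).$$

Replacing $f,L$ by $f^\nu,L^\nu$ in (1)–(2) defines a trajectory $x_{\nu,w}$ and a cost $J(\nu,w)$. The sets of optimal relaxed controls are

$$\mathcal S=\{\nu\in\mathcal R:J(\nu,\bar w)=V(\bar w)\},\qquad\mathcal S(\bar x)=\{\nu\in\mathcal S:x_{\nu,\bar w}=\bar x\}.$$

For $\nu\in\mathcal R$, $w=(\alpha,\theta)$ and $x=x_{\nu,w}$, let the absolutely continuous arc $y$ solve

$$\dot y(t)+f_x^\nu(t,x(t),\theta(t))^\top y(t)=L_x^\nu(t,x(t),\theta(t)),\qquad y(1)=-g'(x(1)).\tag{5}$$

Define $\gamma(\nu,w)=(\alpha^*,\theta^*)$ by

$$\alpha^*=-y(0),\qquad\theta^*(t)=L_v^\nu(t,x(t),\theta(t))-f_v^\nu(t,x(t),\theta(t))^\top y(t).\tag{6}$$

We abbreviate $\gamma(\nu)=\gamma(\nu,\bar w)$.

The first two of the following assumptions are in force for every control problem in the paper.

**(A1)** The multifunction $\Omega$ is measurable with closed values, $\mathcal U\ne\emptyset$, and $g$ is of class $C^1$. The functions $f,L$ are measurable in $t$. For a.e. $t$ they are differentiable in $(x,v)$, and $f,L,f_x,f_v,L_x,L_v$ are continuous in $(x,u,v)$.

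**(A2)** There are $\omega\in L^p$ with $\omega\ge1$, an exponent $r$ with $\max\{1,p-1\}\le r<p$, and constants $c$ and $c_\rho$ $(\rho>0)$ with the following property. Put $\sigma=\omega(t)+|u|+|v|$. For a.e. $t$, all $u\in\Omega(t)$ and all $x,v$, one has $|f|\le c(1+|x|)\sigma$. If moreover $|x|\le\rho$, then

$$|L|\le c_\rho\sigma^p,\qquad|f_x|+|L_x|\le c_\rho\sigma^r,\qquad|f_v|\le c_\rho,\qquad|L_v|\le c_\rho\sigma^{p-1}.$$

**(A3)** There is $M$ such that $V(w)=\inf_{u\in\mathcal U_M}J(u,w)$ for all $w$ near $\bar w$.

The last two assumptions refer to a continuous arc $\bar x$.

**(A4)** *Inner semicontinuity of trajectories.* There is $M$ such that, for each $\delta>0$ and all $w$ in a neighborhood of $\bar w$ depending on $\delta$,

$$V(w)=\inf\{J(u,w):u\in\mathcal U_M,\ \|x_{u,w}-\bar x\|_\infty\le\delta\}.$$

**(A5)** *Controllability by the parameter.* At least one of the following holds.

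(a) There is a measurable $k\times n$ matrix function $R$ such that $f_v(t,\bar x(t),u,\bar\theta(t))R(t)=I_n$ for a.e. $t$ and all $u\in\Omega(t)$.

(b) For a.e. $t$, the matrices $A(t)=f_x(t,\bar x(t),u,\bar\theta(t))$ and $T(t)=f_v(t,\bar x(t),u,\bar\theta(t))$ do not depend on $u\in\Omega(t)$, and $(A,T)$ is controllable on every nondegenerate subinterval of $[0,1]$.

Controllability on $[a,b]$ means that $\dot\zeta=A\zeta+T\eta$ can be steered from $\zeta(a)=0$ to any $\zeta(b)$ by some $\eta\in L^\infty$. Equivalently, no nonzero solution of $\dot\psi=-A^\top\psi$ has $T^\top\psi=0$ a.e. on $[a,b]$.

Assumption (A3) follows from (A4). It also holds if $\mathcal U$ is bounded in $L^p$, or if $g$ is bounded below and $L\ge c_0|u|^p-c_1(\omega(t)^p+|v|^p)$ with $c_0>0$.

Our main theorem reads as follows.

**Theorem 1.1.** *Suppose that* (A1)–(A3) *hold.*

(i) *The function $V$ is Lipschitzian near $\bar w$, and*

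$$\emptyset\ne\partial V(\bar w)\subset\gamma(\mathcal S)\subset\overline{\mathrm{co}}\,\partial V(\bar w).$$

*If all elements of $\mathcal S$ have the same trajectory $\bar x$, then* (A4) *holds at $\bar x$.*

(ii) *If* (A4) *and* (A5) *hold at $\bar x$, then*

$$\partial V(\bar w)=\gamma(\mathcal S(\bar x)).\tag{7}$$

*That is, $(\alpha^*,\theta^*)\in\partial V(\bar w)$ if and only if* (5)–(6) *hold along $(\bar x,\bar\theta)$ for some $\nu\in\mathcal S(\bar x)$. The inclusion $\subset$ does not need* (A5).

(iii) *Let $v=(v_1,v_2,v_3)\in\mathbb R^{k-n-1}\times\mathbb R^n\times\mathbb R$, and suppose that*

$$f=f_0(t,x,u,v_1),\qquad L=L_0(t,x,u,v_1)+v_2\cdot x+v_3|x|^2.$$

*If* (A5) *holds at the trajectory of every element of $\mathcal S$, then $\partial V(\bar w)=\gamma(\mathcal S)$. Here* (A4) *is not required.*

Part (i) is an envelope estimate of a familiar kind. The new content is the equalities in (ii) and (iii). The set $\mathcal S(\bar x)$ can be computed pointwise in $t$ from any one of its elements (Lemma 3.4).

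The hypotheses of the sufficiency part of [18, Theorem 1.1] imply those of (ii). Indeed, (H1)–(H2) of [18] give (A1)–(A2), an upper Lipschitzian selection gives (A4), and (H3) of [18] gives (A5)(a) with $R=T^\top(TT^\top)^{-1}$. Formula (7) allows nonlinear dynamics and nonconvex control constraints, and it requires neither existence nor convergence of optimal controls. Remark 3.7 recovers both halves of the theorem in [18].

For linear systems, (A5) is exactly the right condition.

**Corollary 1.2.** *Fix bounded measurable $A$ and $T$. Formula* (7) *holds for every problem with dynamics* (4) *satisfying* (A1), (A2) *and* (A4) *if and only if $(A,T)$ is controllable on every nondegenerate subinterval of $[0,1]$.*

The proof of (7) rests on the fact that successive minimization of linear functionals over $\gamma(\mathcal S(\bar x))$ always leaves a Mordukhovich subgradient. We choose these functionals backward in time, so that the surviving adjoint arcs follow a prescribed one. The rule for choosing them adapts the extremal aiming method of Krasovskii and Subbotin [8]. Section 2 contains the abstract tools. Section 3 contains the proofs of Theorem 1.1 and Corollary 1.2, followed by examples.

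## 2. THE CONTROL PROBLEM AS A PARAMETRIC PROGRAM

In this section $W$ is any separable reflexive Banach space. Eliminating the state from (1)–(3) gives a marginal function of the form

$$h(w)=\inf_{a\in\mathcal A}F(a,w),$$

where $\mathcal A$ is a nonempty set and each $F(a,\cdot):W\to\mathbb R$ is continuous and Gâteaux differentiable. The next theorem collects facts of a known type (compare [9] and [12]) in the form that we need.

**Theorem 2.1.** (a) *Let $\varepsilon>0$ and $w^*\in\widehat\partial_\varepsilon h(w)$. There is $\delta>0$ such that, whenever $F(a,w)\le h(w)+\delta$, some $w'$ satisfies*

$$\|w'-w\|\le\varepsilon,\qquad\|\nabla_wF(a,w')-w^*\|\le3\varepsilon.$$

(b) *Let $h$ be Lipschitzian near $\bar w$. Then $\partial h(\bar w)$ is nonempty and weakly compact. If $\varphi\ge h$, $\varphi(\bar w)=h(\bar w)$ and $\varphi$ is Gâteaux differentiable at $\bar w$, then $\nabla\varphi(\bar w)\in\overline{\mathrm{co}}\,\partial h(\bar w)$.*

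*Proof.* (a) Choose $\rho\in(0,\varepsilon]$ such that

$$h(\cdot)-\langle w^*,\cdot-w\rangle+2\varepsilon\|\cdot-w\|\ge h(w)$$

on the closed ball of radius $\rho$ about $w$. Put $\delta=\varepsilon\rho/2$. If $F(a,w)\le h(w)+\delta$, then $w$ is a $\delta$-minimizer on this ball of

$$\Psi=F(a,\cdot)-\langle w^*,\cdot-w\rangle+2\varepsilon\|\cdot-w\|.$$

Ekeland's principle gives $w'$ with $\|w'-w\|\le\rho/2$ that minimizes $\Psi+\varepsilon\|\cdot-w'\|$ on the ball. Since $w'$ is an interior point, $\langle\nabla_wF(a,w')-w^*,d\rangle\ge-3\varepsilon\|d\|$ for all $d$.

(b) For $\varepsilon\le1$, the $\varepsilon$-subgradients at points near $\bar w$ lie in one closed ball of $W^*$. This ball is compact and metrizable in the weak topology, so a diagonal argument shows that $\partial h(\bar w)$ is weakly closed.

For a locally Lipschitzian function on an Asplund space, $\overline{\mathrm{co}}\,\partial h(\bar w)$, with the weak$^*$ closure, is Clarke's generalized gradient [12, Theorem 3.57]. This is the nonempty set of all $w^*$ with $\langle w^*,\cdot\rangle\le h^\circ(\bar w;\cdot)$, where $h^\circ$ is Clarke's directional derivative. It remains to note that, for every $d$,

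$$h^\circ(\bar w;d)\ge\limsup_{s\downarrow0}\frac{h(\bar w)-h(\bar w-sd)}s\ge\lim_{s\downarrow0}\frac{\varphi(\bar w)-\varphi(\bar w-sd)}s=\langle\nabla\varphi(\bar w),d\rangle.\qquad∎$$

We say that $D\subset W^*$ *generates* $\Gamma\subset W^*$ if $D$ is nonempty and weakly compact, and $D\subset\Gamma\subset\overline{\mathrm{co}}\,D$.

**Lemma 2.2.** *Let $D$ generate $\Gamma$, and let $d\in W$. Then $\langle\cdot,d\rangle$ attains the same minimum on $D$ and on $\Gamma$. Its set $D'$ of minimizers on $D$ generates its set $\Gamma'$ of minimizers on $\Gamma$.*

*Proof.* The set $Q=\overline{\mathrm{co}}\,D$ is weakly compact, and the minima on $D$, $\Gamma$ and $Q$ coincide. The minimizers on $Q$ form a weakly compact face $Q'\supset\Gamma'$. Every extreme point of $Q'$ is extreme in $Q$. By Milman's theorem it lies in $D$, hence in $D'$. The Krein–Milman theorem gives $Q'=\overline{\mathrm{co}}\,D'$. ∎

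A generating set can be much smaller than the set it generates. The next example shows that, without (A4) or the structure in (iii), an optimal control need not give a subgradient.

**Example 2.1.** Let $n=m=k=1$, $p=2$, $\Omega\equiv\mathbb R$, $f=u+v$, $L=u^2/2$ and

$$g(x)=\min_{|a|\le1}\,(a^2/2-ax).$$

Then $g$ is of class $C^1$. With $\ell(w)=\alpha+\int_0^1\theta\,dt$, we have

$$J(u,w)=\min_{|a|\le1}\Big(\frac12\int_0^1(u-a)^2dt-a\,\ell(w)\Big),\qquad V(w)=-|\ell(w)|.$$

Assumptions (A1)–(A3) and (A5) hold at $\bar w=0$, and $\partial V(0)=\{\ell,-\ell\}$. However, every constant control $u\equiv a\in[-1,1]$ is optimal, with $\gamma(u)=-a\ell$.

## 3. PROOF OF THE MAIN RESULT

Put $\kappa=1-r/p\in(0,1)$. For $\nu\in\mathcal R$, dominated convergence shows that $f^\nu$ and $L^\nu$ are $C^1$ in $(x,v)$ for a.e. $t$. By the Jensen and Minkowski inequalities, they satisfy the bounds in (A2) with $|u|$ replaced by $(\int|u|^p\nu_t(du))^{1/p}$. Hölder's inequality therefore gives

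$$\int_E\sup_{|x|\le\rho}\big(|f^\nu|+|f_x^\nu|+|f_v^\nu|+|L_x^\nu|+|L_v^\nu|\big)(t,x,\theta(t))\,dt\le C_{M,\rho}|E|^\kappa\tag{8}$$

for all $\nu\in\mathcal R_M$, $\|\theta\|_p\le M$ and measurable $E\subset[0,1]$.

The first three lemmas adapt standard arguments of relaxation theory to (A1)–(A2).

**Lemma 3.1.** *For each $M$ there is $C$ such that the following hold for all $\nu\in\mathcal R_M$ and $\|w\|\le M$.*

(a) *The arcs $x_{\nu,w}$ and $y$ exist and are unique. They are bounded by $C$ and $\kappa$-Hölder with constant $C$. Moreover, $|J(\nu,w)|+\|\gamma(\nu,w)\|\le C$.*

(b) *For every continuous arc $\xi$ with $\|\xi\|_\infty\le M$,*

$$\Big|J(\nu,w)-g(\xi(1))-\int_0^1L^\nu(t,\xi,\theta)\,dt\Big|\le C\max_t\Big|\xi(t)-\alpha-\int_0^tf^\nu(s,\xi,\theta)\,ds\Big|.$$

(c) *The function $J(\nu,\cdot)$ has Gâteaux derivative $\gamma(\nu,w)$ at $w$. In particular, it is $C$-Lipschitzian on the ball $\|w\|\le M$.*

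*Proof.* Part (a) follows from Carathéodory's existence theorem, Gronwall's inequality, (A2) and (8).

By Gronwall's inequality and (8), $\|x_{\nu,w}-\xi\|_\infty$ is at most a constant times the maximum in (b). The bound on $L_x^\nu$ in (8) and the local Lipschitz continuity of $g$ then give (b).

For (c), let $d=(a,\eta)\in W$ and $0<|s|\le1$. The quotient $\zeta_s=(x_{\nu,w+sd}-x_{\nu,w})/s$ solves

$$\dot\zeta_s=A_s\zeta_s+T_s\eta,\qquad\zeta_s(0)=a,$$

where $A_s,T_s$ are averages of $f_x^\nu,f_v^\nu$ along segments. The $A_s$ have a common integrable bound and the $T_s$ are uniformly bounded. Hence the $\zeta_s$ are uniformly bounded. By dominated convergence, they tend uniformly to the solution of $\dot\zeta=f_x^\nu\zeta+f_v^\nu\eta$, $\zeta(0)=a$. A second use of dominated convergence shows that the derivative of $J(\nu,\cdot)$ in the direction $d$ is

$$g'(x_{\nu,w}(1))\cdot\zeta(1)+\int_0^1(L_x^\nu\cdot\zeta+L_v^\nu\cdot\eta)\,dt.$$

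Since $\frac d{dt}(y\cdot\zeta)=L_x^\nu\cdot\zeta+y\cdot f_v^\nu\eta$, this equals $\langle\gamma(\nu,w),d\rangle$. ∎

To *splice* two controls means to use one on a measurable set and the other on its complement. A splice of elements of $\mathcal R_M$ and $\mathcal R_{M'}$ belongs to $\mathcal R_{M+M'}$.

**Lemma 3.2.** *One has $V(w)\le J(\nu,w)$ for all $\nu\in\mathcal R$ and $w\in W$.*

*Proof.* Let $x=x_{\nu,w}$ and

$$H(t,u)=\big(f(t,x(t),u,\theta(t)),\ L(t,x(t),u,\theta(t)),\ |u|^p\big).$$

For an interval $I$, the set $Q_I=\{\int_IH(t,u(t))\,dt:u\in\mathcal U\}$ is convex by Lyapunov's theorem, because $\mathcal U$ is closed under splicing. Minimization over $L^p$ commutes with integration for a normal integrand whose integral functional is not identically $+\infty$ [16, Theorem 14.60]. Thus, for every vector $e$,

$$\inf_{z\in Q_I}e\cdot z=\int_I\inf_{u\in\Omega(t)}e\cdot H(t,u)\,dt\le e\cdot\int_IH^\nu\,dt.$$

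By separation, $\int_IH^\nu dt\in\overline{Q_I}$.

Divide $[0,1]$ into $j$ equal intervals, and choose $u_j\in\mathcal U$ with $|\int_I(H(t,u_j)-H^\nu)\,dt|\le j^{-2}$ on each of them. Then $(u_j)$ is bounded in $L^p$, and $\int_0^1L(t,x,u_j,\theta)\,dt\to\int_0^1L^\nu(t,x,\theta)\,dt$. By (8), also $\int_0^tf(s,x,u_j,\theta)\,ds\to x(t)-\alpha$ uniformly in $t$. Lemma 3.1(b) with $\xi=x$ gives $J(u_j,w)\to J(\nu,w)$. ∎

**Lemma 3.3.** *Let $u_j\in\mathcal U_M$ and $J(u_j,\bar w)\to V(\bar w)$. There are $\nu\in\mathcal S\cap\mathcal R_M$ and a subsequence along which, for every sequence $w_j\to\bar w$,*

$$x_{u_j,w_j}\to x_{\nu,\bar w}\ \text{ uniformly},\qquad\gamma(u_j,w_j)\to\gamma(\nu)\ \text{ weakly}.$$

*If $u_j\to\bar u$ in $L^p$, one can take $\nu=\bar u$.*

*Proof.* We use the fundamental theorem on Young measures [14, Section 3]. It gives a subsequence and a measurable family $\nu$ of probability measures with the following property. If $\xi_j\to\xi$ in measure, $F$ is a Carathéodory function, and $F(\cdot,u_j,\xi_j)$ is uniformly integrable, then this sequence converges weakly in $L^1$ to $t\mapsto\int F(t,u,\xi(t))\,\nu_t(du)$. If $u_j\to\bar u$ in $L^p$, then $\nu_t=\delta_{\bar u(t)}$.

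Taking $F=\min\{1,\operatorname{dist}(u,\Omega(t))\}$, and then $F=\min\{|u|^p,\rho\}$ with $\rho\to\infty$, we get $\nu\in\mathcal R_M$.

Let $w_j\to\bar w$. By Lemma 3.1(a), the corresponding states and adjoint arcs are relatively compact in the uniform norm. By (8), the functions $f,f_x,f_v,L_x,L_v$ evaluated along these processes are uniformly integrable. We may therefore pass to the limit in the integral forms of (2) and (5). By uniqueness, the states converge to $x:=x_{\nu,\bar w}$, and the adjoint arcs converge to that of $(\nu,\bar w)$. The functions $\theta_j^*$ in (6) then converge weakly in $L^1$ to the second component of $\gamma(\nu)$. They are bounded in $L^q$, so they converge weakly in $L^q$.

It remains to show that $\lambda:=J(\nu,\bar w)-V(\bar w)$ vanishes. By Lemma 3.2, $\lambda\ge0$. Put $\Lambda(t,u)=L(t,x(t),u,\bar\theta(t))$. Since $x_{u_j,\bar w}\to x$ uniformly, (8) gives

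$$\int_0^1\Lambda(t,u_j)\,dt\to\int_0^1\Lambda^\nu\,dt-\lambda.$$

For all but countably many $\rho$, the set $\{|u|=\rho\}$ is null for $\nu_t(du)\,dt$. For these $\rho$, applying continuous cutoffs to the positive and negative parts of $\Lambda$ gives

$$\int_{\{|u_j|\le\rho\}}\Lambda(t,u_j)\,dt\to\int_0^1\!\!\int_{|u|\le\rho}\Lambda(t,u)\,\nu_t(du)\,dt.$$

Choose $\rho_j\to\infty$ slowly enough, and put $E_j=\{|u_j|>\rho_j\}$. Then $|E_j|\to0$ and $\int_{E_j}\Lambda(t,u_j)\,dt\to-\lambda$.

Now take any $u\in\mathcal U$ and put $\xi=x_{u,\bar w}$. Let $\tilde u_j$ equal $u_j$ on $E_j$ and $u$ elsewhere. By (8), both

$$\int_{E_j}|f(t,\xi,u_j,\bar\theta)-f(t,\xi,u,\bar\theta)|\,dt\quad\text{and}\quad\int_{E_j}|L(t,\xi,u_j,\bar\theta)-\Lambda(t,u_j)|\,dt$$

are $O(|E_j|^\kappa)$. Lemma 3.1(b) yields $J(\tilde u_j,\bar w)\to J(u,\bar w)-\lambda$. Hence $V(\bar w)\le J(u,\bar w)-\lambda$ for every $u\in\mathcal U$. As $V(\bar w)$ is finite, $\lambda=0$. ∎

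**Lemma 3.4.** *Let $\mu\in\mathcal S(\bar x)$. A control $\nu\in\mathcal R$ belongs to $\mathcal S(\bar x)$ if and only if*

$$(f^\nu,L^\nu)(t,\bar x(t),\bar\theta(t))=(f^\mu,L^\mu)(t,\bar x(t),\bar\theta(t))\quad\text{a.e.}$$

*In particular, $\mathcal S(\bar x)$ is closed under splicing.*

*Proof.* Sufficiency is clear. Let $\nu\in\mathcal S(\bar x)$. Then $f^\nu=\dot{\bar x}=f^\mu$ along $(\bar x,\bar\theta)$, so every splice of $\nu$ and $\mu$ has trajectory $\bar x$. Suppose that $L^\nu\ne L^\mu$ along $(\bar x,\bar\theta)$ on a set of positive measure. The splice that selects the smaller running cost would then cost less than $V(\bar w)$, contrary to Lemma 3.2. ∎

We now come to the main part of the argument. Fix $\bar x$ with $\mathcal S(\bar x)\ne\emptyset$, a number $M$, and a bounded measurable $N\times k$ matrix function $\Phi$. For $\nu\in\mathcal S(\bar x)$, let $y_\nu$ and $\theta_\nu^*$ be given by (5)–(6) at $\bar w$, and put

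$$z_\nu(t)=\Big(y_\nu(t),\ \int_t^1\Phi(s)\theta_\nu^*(s)\,ds\Big)\in\mathbb R^{n+N}.$$

This arc solves a linear system

$$\dot z=G_\nu(t)z+P_\nu(t),\qquad z(1)=(-g'(\bar x(1)),0),\tag{9}$$

whose coefficients at time $t$ depend on $\nu$ only through $\nu_t$. Consequently, the restriction of $\nu$ to $[s,1]$ determines $z_\nu$ and $\theta_\nu^*$ on $[s,1]$. By (8) and Gronwall's inequality,

$$\|z_\nu\|_\infty\le C,\qquad\int_E(|G_\nu|+|\dot z_\nu|)\,dt\le C|E|^\kappa\qquad\text{for }\nu\in\mathcal S(\bar x)\cap\mathcal R_{3M}.\tag{10}$$

In the next two proofs, $C$ denotes constants depending only on the problem, $\bar x$, $M$ and $\Phi$.

The next lemma shows that differences of the values $z_\nu(s)$ can be read from $\gamma(\nu)$ by a linear functional.

**Lemma 3.5.** *Suppose that* (A5) *holds at $\bar x$. Let $s\in(0,1)$, $e\in\mathbb R^{n+N}$ and $\beta>0$. For every sufficiently small $\tau>0$ there is $d\in W$ with the following properties.*

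(a) *For $\nu\in\mathcal S(\bar x)$, the number $\langle\gamma(\nu),d\rangle$ depends only on the restriction of $\nu$ to $[s-\tau,1]$.*

(b) *If $\nu,\nu'\in\mathcal S(\bar x)\cap\mathcal R_{3M}$ agree on $[0,s]$, then*

$$\big|\langle\gamma(\nu)-\gamma(\nu'),d\rangle-e\cdot(z_\nu(s)-z_{\nu'}(s))\big|\le\beta.$$

*Proof.* Write $e=(e',e'')\in\mathbb R^n\times\mathbb R^N$. We take $d=(0,\eta)$, with $\eta=0$ on $[0,s-\tau)$ and $\eta=\Phi^\top e''$ on $(s,1]$. Then (a) holds for any bounded choice of $\eta$ on $[s-\tau,s]$.

Let $\nu,\nu'$ be as in (b), and put $\psi=y_\nu-y_{\nu'}$. On $[0,s]$ we have

$$\dot\psi=-(f_x^\nu)^\top\psi,\qquad\theta_\nu^*-\theta_{\nu'}^*=-(f_v^\nu)^\top\psi.$$

The quantity to be estimated in (b) is therefore

$$\Big|\int_{s-\tau}^s\psi\cdot f_v^\nu\eta\,dt+e'\cdot\psi(s)\Big|.\tag{11}$$

Under (A5)(a), choose a set $E\subset[s-\tau,s]$ of positive measure on which $R$ is bounded. Put $\eta=-|E|^{-1}\mathbf 1_ERe'$ on $[s-\tau,s]$. Then $f_v^\nu\eta=-|E|^{-1}\mathbf 1_Ee'$ there. By (10), the quantity (11) is at most $C|e'|\tau^\kappa$, which is at most $\beta$ for small $\tau$.

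Under (A5)(b), choose $\eta$ steering $\dot\zeta=A\zeta+T\eta$ from $\zeta(s-\tau)=0$ to $\zeta(s)=-e'$. Since $\frac d{dt}(\psi\cdot\zeta)=\psi\cdot T\eta$, the quantity (11) vanishes.

In both cases $\eta$ is independent of $\nu$ and $\nu'$. ∎

**Lemma 3.6.** *Suppose that* (A5) *holds at $\bar x$, that $D$ generates $\gamma(\mathcal S(\bar x))$, and that $D\subset\gamma(\mathcal S(\bar x)\cap\mathcal R_M)$ for some $M$. Then $D=\gamma(\mathcal S(\bar x))$.*

*Proof.* Fix $\mu\in\mathcal S(\bar x)$, and enlarge $M$ so that $\mu\in\mathcal R_M$. We shall prove that, for every $\Phi$,

$$\inf\{|z_\nu(0)-z_\mu(0)|:\nu\in\mathcal S(\bar x),\ \gamma(\nu)\in D\}=0.\tag{12}$$

This is enough. Indeed, take a dense sequence in $L^p([0,1],\mathbb R^k)$ consisting of bounded functions, and use its first $N$ terms as the rows of $\Phi$. Since $D$ is bounded, (12) with $N\to\infty$ gives a sequence in $D$ converging weakly to $\gamma(\mu)$. Hence $\gamma(\mu)\in D$.

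Fix $\Phi$ and an integer $K\ge2$. Put $\delta=1/K$ and $t_i=1-i\delta$.

*Step 1: successive minimization.* Start with

$$\mathcal F_0=\mathcal S(\bar x),\qquad D_0=D,\qquad s_0=1,\qquad\hat z_0=z_\mu(1).$$

For $i=1,\dots,K-1$ we construct sets $\mathcal F_i\subset\mathcal F_{i-1}$ and $D_i\subset D_{i-1}$, a time $s_i$ and a point $\hat z_i$ with the following properties.

- **(P1)** $D_i$ generates $\gamma(\mathcal F_i)$, and $D_i\subset\gamma(\mathcal F_i\cap\mathcal R_M)$.
- **(P2)** $t_{i+1}<s_i\le t_i$ and $(t_i-s_i)^\kappa\le\delta^2$. An element of $\mathcal S(\bar x)$ that agrees on $[s_i,1]$ with an element of $\mathcal F_i$ belongs to $\mathcal F_i$.
- **(P3)** $|z_\nu(t_i)-\hat z_i|\le\delta$ for all $\nu\in\mathcal F_i\cap\mathcal R_M$.

These properties hold for $i=0$. Suppose that they hold for $i-1$. The set

$$Z_i=\operatorname{cl}\{z_\nu(t_i):\nu\in\mathcal F_{i-1}\cap\mathcal R_{2M}\}$$

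is nonempty and compact. The concave function $e\mapsto\min_{z\in Z_i}e\cdot z$ is differentiable on a dense set, and at a point of differentiability the minimizer is unique. Choose such a point $e_i$ with

$$|e_i-(\hat z_{i-1}-z_\mu(t_{i-1}))|\le\delta,\tag{13}$$

and let $\hat z_i$ be the minimizer. By compactness there is $\beta_i\in(0,\delta^2]$ such that

$$z\in Z_i,\quad e_i\cdot z\le e_i\cdot\hat z_i+\beta_i\quad\Longrightarrow\quad|z-\hat z_i|\le\delta.\tag{14}$$

Apply Lemma 3.5 to $(t_i,e_i,\beta_i)$, with $\tau_i$ so small that also $\tau_i<\delta$ and $\tau_i^\kappa\le\delta^2$. Let $d_i$ be the resulting direction and put $s_i=t_i-\tau_i$. Define

$$\mathcal F_i=\operatorname*{argmin}_{\nu\in\mathcal F_{i-1}}\langle\gamma(\nu),d_i\rangle,\qquad D_i=\operatorname*{argmin}_{w^*\in D_{i-1}}\langle w^*,d_i\rangle.$$

By Lemma 2.2, the two minima exist and coincide, and $D_i$ generates $\gamma(\mathcal F_i)$. Every element of $D_i$ equals $\gamma(\nu)$ for some $\nu\in\mathcal F_{i-1}\cap\mathcal R_M$, and this $\nu$ attains the minimum. This proves (P1). Property (P2) follows from Lemma 3.5(a) and the induction hypothesis.

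Let $\nu\in\mathcal F_i\cap\mathcal R_M$ and $\nu'\in\mathcal F_{i-1}\cap\mathcal R_{2M}$. Let $\nu''$ equal $\nu$ on $[0,t_i]$ and $\nu'$ on $(t_i,1]$. Since $t_i<s_{i-1}$, Lemma 3.4 and (P2) give $\nu''\in\mathcal F_{i-1}\cap\mathcal R_{3M}$. Hence $\langle\gamma(\nu)-\gamma(\nu''),d_i\rangle\le0$. Also $z_{\nu''}(t_i)=z_{\nu'}(t_i)$. Lemma 3.5(b) now yields

$$e_i\cdot z_\nu(t_i)\le e_i\cdot z_{\nu'}(t_i)+\beta_i.\tag{15}$$

Taking the infimum over $\nu'$ and using (14), we obtain (P3).

*Step 2: the surviving arcs follow $z_\mu$.* By (P1) there is $\nu\in\mathcal F_{K-1}\cap\mathcal R_M$ with $\gamma(\nu)\in D$. Put

$$\Delta=z_\nu-z_\mu,\qquad\Delta_i=\Delta(t_i),\qquad a_i=\int_{t_i}^{t_{i-1}}|G_\mu|\,dt,\qquad b_i=|\Delta_i-\Delta_{i-1}|.$$

Then $\Delta_0=0$, and (10) gives

$$|\Delta_i|\le C,\qquad\sum_i(a_i+b_i)\le C,\qquad b_i\le C\delta^\kappa.\tag{16}$$

Fix $i\in\{1,\dots,K-1\}$. By (13) and (P3),

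$$|e_i-\Delta_{i-1}|\le2\delta.\tag{17}$$

Let $\nu'$ equal $\mu$ on $[0,s_{i-1})$ and $\nu$ on $[s_{i-1},1]$. By Lemma 3.4 and (P2), $\nu'\in\mathcal F_{i-1}\cap\mathcal R_{2M}$. On $[t_i,s_{i-1}]$, the difference $\tilde\Delta=z_{\nu'}-z_\mu$ solves the homogeneous equation $\dot z=G_\mu z$, and $\tilde\Delta(s_{i-1})=\Delta(s_{i-1})$. By (10) and (P2), $|\Delta(s_{i-1})-\Delta_{i-1}|\le C\delta^2$. Gronwall's inequality therefore gives

$$|\tilde\Delta(t_i)-\Delta_{i-1}|\le C(a_i|\Delta_{i-1}|+\delta^2).$$

Using this $\nu'$ in (15), we get

$$e_i\cdot(\Delta_i-\Delta_{i-1})\le e_i\cdot(\tilde\Delta(t_i)-\Delta_{i-1})+\delta^2\le C|e_i|(a_i|\Delta_{i-1}|+\delta^2)+\delta^2.$$

Together with (16) and (17), this implies

$$\Delta_{i-1}\cdot(\Delta_i-\Delta_{i-1})\le Ca_i|\Delta_{i-1}|^2+C\delta(a_i+b_i+\delta).$$

Since $|\Delta_i|^2=|\Delta_{i-1}|^2+2\Delta_{i-1}\cdot(\Delta_i-\Delta_{i-1})+b_i^2$, it follows that

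$$|\Delta_i|^2\le(1+Ca_i)|\Delta_{i-1}|^2+C\delta^\kappa(a_i+b_i+\delta).$$

The discrete Gronwall inequality and (16) give $|\Delta_{K-1}|^2\le C\delta^\kappa$. By (10) applied on $[0,\delta]$, we conclude that $|\Delta(0)|\le C\delta^{\kappa/2}$. The constant does not depend on $K$ or on the directions $d_i$. Letting $K\to\infty$ proves (12). ∎

**Proof of Theorem 1.1.** (i) By (A3) and Lemma 3.1, near $\bar w$ the function $V$ is a finite infimum of functions with a common Lipschitz constant. It is therefore Lipschitzian there. Apply Theorem 2.1(b) with $\varphi=J(\nu,\cdot)$ for $\nu\in\mathcal S$, as Lemmas 3.1 and 3.2 permit. We find that $\partial V(\bar w)$ is nonempty and weakly compact, and that

$$\gamma(\mathcal S)\subset\overline{\mathrm{co}}\,\partial V(\bar w).\tag{18}$$

Let $w^*\in\partial V(\bar w)$ be the weak limit of $w_j^*\in\widehat\partial_{\varepsilon_j}V(w_j)$, where $w_j\to\bar w$ and $0<\varepsilon_j\to0$. By (A3) and Theorem 2.1(a), for large $j$ there are $u_j\in\mathcal U_M$ and $w_j'$ such that

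$$J(u_j,w_j)\le V(w_j)+\varepsilon_j,\qquad\|w_j'-w_j\|\le\varepsilon_j,\qquad\|\gamma(u_j,w_j')-w_j^*\|\le3\varepsilon_j.\tag{19}$$

By Lemma 3.1(c), $J(u_j,\bar w)\to V(\bar w)$. Lemma 3.3, applied with $(w_j')$, gives $\nu\in\mathcal S\cap\mathcal R_M$ with $w^*=\gamma(\nu)$. Thus

$$\partial V(\bar w)\subset\gamma(\mathcal S\cap\mathcal R_M).\tag{20}$$

Suppose next that $\mathcal S=\mathcal S(\bar x)$ but that (A4) fails with the constant $M$ of (A3). Then there are $\delta>0$, $w_j\to\bar w$ and $u_j\in\mathcal U_M$ with $J(u_j,w_j)-V(w_j)\to0$ and $\|x_{u_j,w_j}-\bar x\|_\infty>\delta$. This contradicts Lemma 3.3.

(ii) Take $M$ from (A4). Theorem 2.1(a) applies to every sufficiently good control, so the controls in (19) can be chosen with $x_{u_j,w_j}\to\bar x$ uniformly. Apply Lemma 3.3 with both $(w_j)$ and $(w_j')$. The resulting $\nu$ has trajectory $\bar x$, and so

$$\partial V(\bar w)\subset\gamma(\mathcal S(\bar x)\cap\mathcal R_M).$$

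This step did not use (A5). By (18), $\partial V(\bar w)$ generates $\gamma(\mathcal S(\bar x))$. Lemma 3.6 now gives (7).

(iii) Let $\bar x$ be the trajectory of any element of $\mathcal S$, and put $d=(0,(0,-2\bar x,1))\in W$. For $\nu\in\mathcal S$, the last two components of $\theta^*$ in (6) are $x_{\nu,\bar w}$ and $|x_{\nu,\bar w}|^2$. Hence

$$\langle\gamma(\nu),d\rangle=\|x_{\nu,\bar w}-\bar x\|_2^2-\|\bar x\|_2^2.$$

The minimizers of this expression over $\mathcal S$ are exactly the elements of $\mathcal S(\bar x)$.

By (i), $\partial V(\bar w)$ generates $\gamma(\mathcal S)$. Let $D$ be the set of minimizers of $\langle\cdot,d\rangle$ on $\partial V(\bar w)$. By Lemma 2.2, $D$ generates $\gamma(\mathcal S(\bar x))$. By (20), every element of $D$ equals $\gamma(\nu)$ for a minimizer $\nu\in\mathcal S\cap\mathcal R_M$, so $D\subset\gamma(\mathcal S(\bar x)\cap\mathcal R_M)$. Lemma 3.6 gives

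$$\gamma(\mathcal S(\bar x))=D\subset\partial V(\bar w).$$

Taking the union over $\bar x$ and using (20) completes the proof. ∎

**Proof of Corollary 1.2.** If $(A,T)$ is controllable on every nondegenerate subinterval, then (A5)(b) holds and Theorem 1.1(ii) applies.

Otherwise there are $a<b$ and a nonzero solution of $\dot\psi=-A^\top\psi$ with $T^\top\psi=0$ a.e. on $[a,b]$. Take

$$m=1,\quad B=0,\quad\Omega\equiv[-1,1],\quad g=0,\quad L=\mathbf 1_{[a,b]}(t)\,u\,\psi(t)\cdot x,\quad\bar w=0.$$

Assumptions (A1)–(A2) hold. The trajectory $x_w$ does not depend on the control, so (A4) holds at $\bar x=0$.

On $[a,b]$ the function $\psi\cdot x_w$ has a constant value $\ell(w)$. The functional $\ell$ is linear and continuous, and it is nonzero because $\alpha\mapsto x_{(\alpha,0)}(a)$ is onto. We have $J(u,w)=\ell(w)\int_a^bu\,dt$, and therefore

$$V=-(b-a)|\ell|,\qquad\partial V(0)=\{\pm(b-a)\ell\}.$$

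The control $u\equiv0$ belongs to $\mathcal S(0)$ and has $\gamma(u)=0$. Thus (7) fails. ∎

**Remark 3.7.** Assume only (A1)–(A2), and let $\bar u\in\mathcal U$ be optimal at $\bar w$. Suppose, as in [18], that every sequence $w_j\to\bar w$ with $V(w_j)\to V(\bar w)$ has a subsequence admitting optimal controls $u_j\to\bar u$ in $L^p$. These controls can be used in (19), and Lemma 3.3 gives $\partial V(\bar w)\subset\{\gamma(\bar u)\}$.

Suppose also that $V$ is lower semicontinuous at $\bar w$, as it is when an upper Lipschitzian selection exists. Being an infimum of continuous functions, $V$ is then continuous at $\bar w$. Hence (A3) holds with $M=\|\bar u\|_p^p+1$, and Theorem 1.1(i) gives $\partial V(\bar w)=\{\gamma(\bar u)\}$.

This recovers [18, Theorem 1.1] with no condition on $T$. The remaining relation $B^\top y=L_u$ in that theorem is the usual stationarity condition for an unconstrained optimal control.

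We finish with two problems in which the subdifferential is infinite-dimensional.

**Example 3.1.** Let $n=m=k=1$, $p=8$, $\Omega\equiv\mathbb R$, $g=0$, $\bar w=0$, and

$$f=u+v,\qquad L=(u^2-1)^2(u^2-4)^2+x^2+vu^2.$$

These data satisfy (H1)–(H3) of [18], and (A3) holds by coercivity. At $\bar w=0$ the cost is nonnegative, and it vanishes for $\nu_t=\frac12(\delta_1+\delta_{-1})$. By Lemma 3.2, $V(0)=0$.

The set $\mathcal S$ consists of the relaxed controls for which a.e. $\nu_t$ has mean zero and is supported in $\{\pm1,\pm2\}$. All of them have trajectory $\bar x=0$. None is an ordinary control, so [18, Theorem 1.1] does not apply. Equations (5)–(6) give $y=0$ and $\theta^*(t)=\int u^2\,\nu_t(du)$. By Theorem 1.1,

$$\partial V(0)=\{0\}\times\{\theta^*\in L^q:1\le\theta^*(t)\le4\text{ a.e.}\}.$$

**Example 3.2.** Let $n=m=k=2$ and identify $\mathbb R^2$ with $\mathbb C$. Consider the minimization of $\operatorname{Re}x(1)$ subject to

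$$\dot x=ux+\theta,\qquad x(0)=\alpha,\qquad|u(t)|\le2.$$

Assumptions (A1)–(A3) and (A5)(a) hold. At $\bar w=0$ every relaxed control is optimal and has trajectory $0$. The matrix $f_x^\top$ acts as multiplication by the complex conjugate of $u$. Solving (5) and applying Theorem 1.1, we obtain

$$\partial V(0)=\big\{(e^{\varphi(0)},e^{\varphi(\cdot)}):\varphi\in W^{1,\infty}([0,1],\mathbb C),\ \varphi(1)=0,\ |\dot\varphi|\le2\text{ a.e.}\big\}.$$

This set is not convex: $\varphi(t)=\pm i\pi(1-t)/2$ gives $\alpha^*=\pm i$, while $\alpha^*$ never vanishes. It also contains points that are not extreme in its convex hull: the element with $\varphi=0$ is the midpoint of those with $e^{\varphi(t)}=1\pm(1-t)/2$. Thus $\partial V(0)$ lies strictly between Clarke's generalized gradient and the set of its extreme points.

## REFERENCES

1. D. T. V. An, J.-C. Yao and N. D. Yen, Differential stability of a class of convex optimal control problems, *Applied Mathematics and Optimization*, **81** (2020), 1–22.

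2. J. F. Bonnans, L. Pfeiffer and O. S. Serea, Sensitivity analysis for relaxed optimal control problems with final-state constraints, *Nonlinear Analysis*, **89** (2013), 55–80.

3. P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

4. N. H. Chieu, B. T. Kien and N. T. Toan, Further results on subgradients of the value function to a parametric optimal control problem, *Journal of Optimization Theory and Applications*, **168** (2016), 785–801.

5. C. Christof, C. Clason, C. Meyer and S. Walther, Optimal control of a non-smooth semilinear elliptic equation, *Mathematical Control and Related Fields*, **8** (2018), 247–276.

6. F. H. Clarke, Perturbed optimal control problems, *IEEE Transactions on Automatic Control*, **31** (1986), 535–542.

7. E. Giner, Clarke and limiting subdifferentials of integral functionals, *Journal of Convex Analysis*, **24** (2017), 661–678.

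8. N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, New York, 1988.

9. Yu. S. Ledyaev and J. S. Treiman, Sub- and supergradients of envelopes, semicontinuous closures, and limits of sequences of functions, *Russian Mathematical Surveys*, **67** (2012), 345–373.

10. W. Mao and J. J. Ye, Directional subdifferentials of the value function in Asplund spaces, arXiv:2608.20241, 2026.

11. P. Mehlitz and G. Wachsmuth, The limiting normal cone to pointwise defined sets in Lebesgue spaces, *Set-Valued and Variational Analysis*, **26** (2018), 449–467.

12. B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin, 2006.

13. B. S. Mordukhovich, N. M. Nam and N. D. Yen, Subgradients of marginal functions in parametric mathematical programming, *Mathematical Programming*, **116** (2009), 369–396.

14. S. Müller, Variational models for microstructure and phase transitions, in: *Calculus of Variations and Geometric Evolution Problems*, Lecture Notes in Mathematics 1713, Springer, Berlin, 1999, 85–210.

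15. N. T. Qui and D. Wachsmuth, Subgradients of marginal functions in parametric control problems of partial differential equations, *SIAM Journal on Optimization*, **30** (2020), 1724–1755.

16. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

17. L. Q. Thuy and N. T. Toan, Subgradients of the value function in a parametric convex optimal control problem, *Journal of Optimization Theory and Applications*, **170** (2016), 43–64.

18. N. T. Toan, Mordukhovich subgradients of the value function in a parametric optimal control problem, *Taiwanese Journal of Mathematics*, **19** (2015), 1051–1072.

19. N. T. Toan and B. T. Kien, Subgradients of the value function to a parametric optimal control problem, *Set-Valued and Variational Analysis*, **18** (2010), 183–203.

20. J. J. Ye and Q. J. Zhu, Perturbed differential inclusion problems with nonadditive $L^1$-perturbations and applications, *Journal of Optimization Theory and Applications*, **92** (1997), 189–208.
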